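\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dn}{\,\mathrm{d}\nu}

\title{\LARGE\bf Global Optimization in Deterministic Policy Gradient\\ without a Rich Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a model-free algorithm that approximates the globally best member of a convex class of deterministic policies in polynomial time. The class need not contain the optimal policy, and the performance may have spurious local minima. We assume a bounded, smooth transition density, exploring starts, a simulator that can return to visited states, and action-value functions that are strongly convex in the input. For fixed problem constants, the cost is polynomial in the inverse accuracy and in the size of the parametrization, and it does not depend on the size of the state space. The degree of the polynomial is of the order of an explicit condition number, which is optimal under the Exponential Time Hypothesis. With mere convexity, every fixed accuracy is still reached in polynomial time, but inverse polynomial accuracy is NP-hard. Without the density bounds, even a fixed accuracy is NP-hard.
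\end{abstract}

\section{INTRODUCTION}
A Markov Decision Process (MDP) with a large state space is rarely solved exactly. Reinforcement Learning (RL) instead tunes a parametrized policy $\pi_\theta$ so as to reduce its closed-loop performance $J(\theta)$. For continuous inputs, this is commonly done with the deterministic policy gradient \cite{silver}.

In \cite{kordabad}, the Hessian of $J$ is split as $H+\gamma\Lambda$, where $H$ can be computed from the action-value function and $\Lambda$ depends on the model. If the parametrization is \emph{rich}, i.e., if it contains the optimal policy, then $\Lambda$ vanishes at the solution and Quasi-Newton steps based on $H$ are locally superlinear. Related methods are studied in \cite{furmston,brandner,compatible}.

Many policies of practical interest are not rich, because they use few features, see only part of the state, or obey structural constraints. The goal is then the best policy in the class. This problem is NP-hard in general \cite{vlassis}, and positivity of $H$ does not help a local method: in Section \ref{sec:example}, $H$ is positive definite while $J$ is strictly concave.

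Existing global guarantees for policy gradient exclude such landscapes or pay for them. In \cite{bhandari}, the class is assumed to be closed under policy improvement. In \cite{agarwal}, the bounds contain an approximation error that further computation does not reduce. In \cite{sherman}, convex classes that are not rich are treated under gradient dominance. In \cite{deweese}, poor local minima are removed by multi-step gradients, but the search is over probability distributions on the policy class. The guarantees of \cite{dann,kls} need no richness, but they bound the number of samples and allow a search through the whole class. To our knowledge, no polynomial-time guarantee relative to the best policy in a general convex class was known in the presence of spurious local minima.

In this paper, we first show that the policy gradient leads to the global minimizer once the state distribution is frozen at that of the minimizer. Then we show that a \emph{constant} number of exploratory inputs can reproduce this unknown distribution, with an error proportional to the current distance from the minimizer. Each halving of the distance therefore costs only a constant factor in success probability. The result is a fully polynomial approximation scheme (Theorem \ref{th:main}), whose exponent has the optimal order (Theorem \ref{th:hard}).

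Several ingredients are known. That one can compete with a policy when given its state distribution goes back to \cite{kakade,bagnell}, and the link with online learning to \cite{evendar}. Guessing an optimal solution on a small sample is the idea behind approximation schemes for dense combinatorial problems \cite{arora}. Bounded transition densities are exploited by sampling in \cite{rust}, for unrestricted policies. Polynomials whose degree measures the nonconvexity appear in quadratic programming \cite{vavasis}. The new step is the relative error bound of Lemma \ref{lem:anchor} and its iteration, which make the sample to be guessed independent of the accuracy.

\section{Policy Gradient with a Frozen State Distribution}
Let $\mathcal S$ be a measurable state space with a reference probability measure $\nu$. The initial density $p_1(s)$ and the transition density $p(s'|s,a)$, $a\in\mathbb R^{n_a}$, are taken with respect to $\nu$. The stage cost is $\ell(s,a)$, the discount factor is $\gamma\in(0,1)$, and $T=1/(1-\gamma)$. All functions are jointly measurable. We write $|\cdot|$ for the Euclidean norm, $\|f\|^2=\int|f|^2\dn$ and $\|f\|_1=\int|f|\dn$.

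We consider the policies
\begin{align}
\pi_\theta(s)=\phi_0(s)+\Phi(s)^\top\theta,\qquad\theta\in\Theta,
\end{align}
where $\Phi(s)\in\mathbb R^{n_\theta\times n_a}$ has operator norm at most $1$, and $\Theta\subset\mathbb R^{n_\theta}$ is any compact convex set of diameter at most $D$. All these policies take values in a convex set $\mathcal A$ of diameter at most $\Delta$. As usual,
\begin{align*}
Q^{\pi_\theta}(s,a)&=\ell(s,a)+\gamma\int p(\cdot|s,a)V^{\pi_\theta}\dn,\\
V^{\pi_\theta}(s)&=Q^{\pi_\theta}(s,\pi_\theta(s)),\quad J(\theta)=\int p_1V^{\pi_\theta}\dn .
\end{align*}
Let $P_\theta f=\int f(s)\,p(\cdot|s,\pi_\theta(s))\dn(s)$, and define
\begin{align}
\mathcal R_\theta=\sum_{t\ge0}\gamma^tP_\theta^t,\qquad d_\theta=\mathcal R_\theta p_1 .
\end{align}
Thus $d_\theta$ is the discounted state density, of total mass $T$. A \emph{rollout} is a trajectory stopped at an independent time $\tau$ with $\Pr(\tau=t)=\gamma^t/T$, $t\ge0$. The last state of a rollout of $\pi_\theta$ from $p_1$ has density $d_\theta/T$.

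\begin{Assumption}\label{as:density}
We have $p_1\le b$, $p\le b$ and $|\ell|\le1$. The maps $a\mapsto\ell(s,a)$ and $a\mapsto p(\cdot|s,a)\in L^2(\nu)$ are twice continuously differentiable. There are $L,M>0$ such that, for all $s$, $a$ and unit vectors $u$,
\begin{gather*}
\|\nabla_ap(\cdot|s,a)\|\le L,\\
\|u^\top\nabla_a^2p(\cdot|s,a)u\|\le M,\quad|u^\top\nabla_a^2\ell(s,a)u|\le M.
\end{gather*}
\end{Assumption}
On a state space of finite volume and with a bounded cost, this follows from the smoothness assumptions of \cite{kordabad}. It also holds for $s^+=f(s,a)+\xi$ with nondegenerate Gaussian noise and a wider Gaussian $\nu$, if $f$, $\ell$ and their first two derivatives in $a$ are bounded. No regularity in $s$ is needed. Appending a noisy observation of any dimension to the state leaves the constants unchanged, so output feedback is included.

Assumption \ref{as:density} gives $|Q^{\pi_\theta}|\le T$ and $|u^\top\nabla_a^2Q^{\pi_\theta}u|\le MT$. We let $G>0$ be a bound on $|\nabla_aQ^{\pi_\theta}(s,a)|$ over $\Theta\times\mathcal S\times\mathcal A$. By Taylor's formula, $G=2T\sqrt M$ is always valid.

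\begin{Assumption}\label{as:convex}
For some $\mu\ge0$, we have $\nabla_a^2Q^{\pi_\theta}(s,a)\succeq\mu I$ on $\Theta\times\mathcal S\times\mathcal A$.
\end{Assumption}
This makes the one-step improvement problem convex, as in \cite{bhandari}. It implies $H\succeq\mu F$ for the approximate Hessian and the Fisher matrix of \cite{kordabad}, which here read
\begin{align*}
H(\theta)&=\int d_\theta\,\Phi\,\nabla_a^2Q^{\pi_\theta}\big|_{a=\pi_\theta}\Phi^\top\dn,\\
F(\theta)&=\int d_\theta\,\Phi\Phi^\top\dn .
\end{align*}
It holds when the curvature of the input penalty dominates that of $p$. It also holds when, on $\mathcal A$, $p$ is affine in $a$ and $\nabla^2_a\ell\succeq\mu I$. This is the case when $a$ is a vector of probabilities over finitely many actions and the cost has a convex regularizer. If these probabilities are bounded away from zero, the model extends to all $a$ by a smooth saturation.

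\begin{Assumption}\label{as:start}
We have $\mu>0$, and the initial distribution is $\nu$, i.e., $p_1\equiv1$.
\end{Assumption}
The second condition expresses exploring starts and gives $d_\theta\ge1$. Any $p_1$ that is bounded below reduces to it by a change of reference measure.

Summing the Bellman equation of $\pi_\theta$ along the trajectories of $\pi_{\theta'}$ gives the performance difference identity \cite{kakade}:
\begin{align}\label{eq:pd}
J(\theta')-J(\theta)=\int d_{\theta'}\big[Q^{\pi_\theta}(s,\pi_{\theta'}(s))-V^{\pi_\theta}(s)\big]\dn .
\end{align}
In particular, $J$ is Lipschitz. We fix a global minimizer $\theta^\star$ on $\Theta$ and denote its policy, density and performance by $\pi_\star$, $d_\star$ and $J_\star$. The policy $\pi_\star$ is \emph{not} assumed to be optimal for the MDP. A parameter $\theta\in\Theta$ is \emph{$\varepsilon$-optimal} if $J(\theta)\le J_\star+\varepsilon$.

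\begin{Definition}
Let $g_\theta(s)=\nabla_aQ^{\pi_\theta}(s,a)|_{a=\pi_\theta(s)}$. For an integrable, possibly signed, function $w$, the frozen gradient is
\begin{align}
\Gamma_w(\theta)=\int w\,\Phi\,g_\theta\dn .
\end{align}
The squared Fisher distance from $\theta^\star$ is
\begin{align}
e(\theta)=\int d_\star|\pi_\theta-\pi_\star|^2\dn\le T\Delta^2 .
\end{align}
\end{Definition}
The deterministic policy gradient is $\Gamma_{d_\theta}(\theta)$, and $\Gamma_w$ with a fixed $w$ is its off-policy version \cite{silver}. The next theorem shows that the latter carries global information when $w$ is close to $d_\star$.

\begin{theorem}[Frozen gradient]\label{th:frozen}
Under Assumptions \ref{as:density} and \ref{as:convex}, for all $\theta\in\Theta$,
\begin{align}\label{eq:frozen1}
J(\theta)-J_\star\le\Gamma_w(\theta)^\top(\theta-\theta^\star)+G\Delta\|w-d_\star\|_1 .
\end{align}
If Assumption \ref{as:start} also holds, then
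\begin{multline}\label{eq:frozen2}
J(\theta)-J_\star+\frac\mu4e(\theta)\\
\le\Gamma_w(\theta)^\top(\theta-\theta^\star)+\frac{G^2}\mu\|w-d_\star\|^2 .
\end{multline}
\end{theorem}
\begin{proof}
By Assumption \ref{as:convex}, at every state,
\[
Q^{\pi_\theta}(s,\pi_\star)-V^{\pi_\theta}(s)\ge g_\theta^\top(\pi_\star-\pi_\theta)+\tfrac\mu2|\pi_\star-\pi_\theta|^2 .
\]
Inserting this in \eqref{eq:pd} with $\theta'=\theta^\star$ gives
\begin{multline*}
J(\theta)-J_\star+\tfrac\mu2e(\theta)\le\Gamma_{d_\star}(\theta)^\top(\theta-\theta^\star)\\
\le\Gamma_w(\theta)^\top(\theta-\theta^\star)+G\int|w-d_\star||\pi_\theta-\pi_\star|\dn .
\end{multline*}
This proves \eqref{eq:frozen1}. If $d_\star\ge1$, the last term is at most $G\|w-d_\star\|\sqrt{e(\theta)}\le\frac\mu4e(\theta)+\frac{G^2}\mu\|w-d_\star\|^2$, which proves \eqref{eq:frozen2}.
\end{proof}

\begin{Remark}
The Hessian formula of \cite{kordabad} explains this theorem. There $\Lambda=\Lambda_1+\Lambda_1^\top$, where one term comes from the variation of the value function and the other from that of the state distribution. Freezing the distribution removes the second one. The Jacobian of $\Gamma_{d_\star}$ at $\theta^\star$ thus has the symmetric part
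\[
H+\tfrac\gamma2\Lambda=\tfrac12\big(H+\nabla_\theta^2J\big).
\]
At an interior minimizer this is at least $H/2$, however large $\Lambda$ is. Hence richness, which makes $\Lambda$ vanish, can be replaced by knowledge of $d_\star$.
\end{Remark}

\section{Global Policy Improvement}
The learner knows the policy class and the constants above, but neither $p$ nor $\ell$. It can draw a state from $p_1$. For any state $s$ generated earlier and any input $a$, it can observe $\ell(s,a)$ and draw a successor. The \emph{cost} of an algorithm is its expected number of simulator calls, evaluations of $(\phi_0,\Phi)$, and projections onto $\Theta$. In our algorithms, each of these comes with $O(n_an_\theta)$ arithmetic operations.

Below, $C$ denotes constants that depend only on $b,L,M,G,\Delta,\mu,\gamma,n_a$. They do not depend on $\mathcal S$, $n_\theta$, $D$ or the accuracy. We take $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

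The first term on the right of \eqref{eq:frozen1} and \eqref{eq:frozen2} can be made small by projected gradient steps.

\begin{Lemma}\label{lem:inner}
Let Assumption \ref{as:density} hold. Let $w=\sum_{l=1}^3c_l\rho_l$, where $\sum_l|c_l|\le2T^2$ and each $\rho_l$ is a probability density that can be sampled at cost $O(T)$. For every $\eta>0$, there is a procedure $\mathrm{PG}(w,\eta)$, of cost at most $C(1+D^2\eta^{-4})$, whose output $\theta^+\in\Theta$ satisfies
\[
\E\big[\Gamma_w(\theta^+)^\top(\theta^+-\theta^\star)\big]\le\eta .
\]
\end{Lemma}
\begin{proof}
See Appendix.
\end{proof}

It remains to produce $w\approx d_\star$. We correct the current density $d_\theta$ by the effect of a few exploratory inputs.

\begin{Definition}
For $\sigma>0$, let $\mathsf P_\theta^\sigma$ be the law of the pair $(s,a)$ with $s\sim d_\theta/T$ and $a\sim\mathcal N(\pi_\theta(s),\sigma^2I)$. Given $\theta$ and $N$ pairs $(s_i,a_i)$, called anchors, the anchored density is
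\begin{align}\label{eq:w}
w=d_\theta+\frac{\gamma T}N\sum_{i=1}^N\mathcal R_\theta\big[p(\cdot|s_i,a_i)-p(\cdot|s_i,\pi_\theta(s_i))\big].
\end{align}
\end{Definition}
The function $w$ is never evaluated. It equals $T\rho_1+\gamma T^2(\rho_2-\rho_3)$, where $\rho_1=d_\theta/T$. To sample $\rho_2$, pick $i$ uniformly, apply $a_i$ at $s_i$, and take the last state of a rollout of $\pi_\theta$ from the successor. For $\rho_3$, apply $\pi_\theta(s_i)$ instead of $a_i$. Since $T+2\gamma T^2\le2T^2$, Lemma \ref{lem:inner} applies.

The algorithm draws its anchors from $\mathsf P^\sigma_\theta$. For the analysis only, we also consider anchors drawn from $\mathsf P^\sigma_{\theta^\star}$. The next lemma shows that these are accurate, and that the two laws are not far apart.

\begin{Lemma}\label{lem:anchor}
Let Assumptions \ref{as:density} and \ref{as:start} hold, let $\theta\in\Theta$, and let
\[
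0<\sigma\le\bar\sigma:=\frac{L}{n_aM\sqrt N}.
\]
If the anchors in \eqref{eq:w} are independent with law $\mathsf P^\sigma_{\theta^\star}$, then
\begin{align}\label{eq:mse}
\E\|w-d_\star\|^2\le\frac{2bT^3L^2}N\big(e(\theta)+2T\sigma^2\big).
\end{align}
Moreover, the relative entropy satisfies
\begin{align}\label{eq:kl}
\KL\big(\mathsf P^\sigma_{\theta^\star}\|\mathsf P^\sigma_\theta\big)\le\Big(bT^2L^2+\frac1{2T\sigma^2}\Big)e(\theta).
\end{align}
\end{Lemma}
\begin{proof}
See Appendix.
\end{proof}

A standard change of measure turns success under one law into success under the other.

\begin{Lemma}\label{lem:repeat}
Let a randomized procedure output $\theta\in\Theta$, and let $\mathbb P$ be the law of its executions. Suppose that another law $\mathbb Q$ satisfies
\[
\E_{\mathbb Q}[J(\theta)-J_\star]\le\varepsilon/4,\qquad\KL(\mathbb Q\|\mathbb P)\le K .
\]
Execute the procedure $n=\lceil4\exp(2K)\log(2/\delta)\rceil$ times, and estimate each performance from $\lceil32T^2\varepsilon^{-2}\log(4n/\delta)\rceil$ rollouts. Then the output with the lowest estimate is $\varepsilon$-optimal with probability at least $1-\delta$. This holds for every $\varepsilon>0$.
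\end{Lemma}
\begin{proof}
Let $E$ be the event that $\theta$ is $\varepsilon/2$-optimal. Markov's inequality gives $\mathbb Q(E)\ge1/2$. By data processing,
\[
K\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2,
\]
so $\mathbb P(E)\ge\exp(-2K)/4$. Hence $E$ occurs in some execution, except with probability $\delta/2$. The last stage cost of a rollout, multiplied by $T$, is an unbiased estimate of $J$ with values in $[-T,T]$. By Hoeffding's inequality, all $n$ averages are accurate to $\varepsilon/4$, except with probability $\delta/2$.
\end{proof}

We can now state the algorithm. Define the condition number
\begin{align}\label{eq:kappa}
\kappa=\frac{b\,G^2L^2}{\mu^2(1-\gamma)^3},
\end{align}
and set $N=\lceil192\kappa\rceil$ and
\begin{align}\label{eq:par}
r_j=4^{-j}T\Delta^2,\quad\sigma_j^2=\min\Big\{\frac{r_j}T,\bar\sigma^2\Big\},\quad\eta_j=\frac{\mu r_j}{32}.
\end{align}
Let $k\ge1$ be the least integer with $\mu r_k\le\varepsilon$. A \emph{run} starts from any $\theta_0\in\Theta$ and performs the following round for $j=0,\dots,k-1$:
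\begin{enumerate}
\item Draw $N$ independent anchors from $\mathsf P^{\sigma_j}_{\theta_j}$.
\item Let $w_j$ be given by \eqref{eq:w} with $\theta=\theta_j$.
\item Set $\theta_{j+1}=\mathrm{PG}(w_j,\eta_j)$.
\end{enumerate}
The run outputs $\theta_k$. The algorithm repeats the run and selects an output as in Lemma \ref{lem:repeat}, with $K$ given by \eqref{eq:K} below.

\begin{theorem}[Global optimality in polynomial time]\label{th:main}
Under Assumptions \ref{as:density}--\ref{as:start}, the algorithm returns an $\varepsilon$-optimal parameter with probability at least $1-\delta$. Its cost is at most
\begin{align}\label{eq:cost}
C\,(1+D^2)\,\varepsilon^{-(192\kappa+5)}\log^2(2/\delta).
\end{align}
\end{theorem}
\begin{proof}
Let $\mathbb P$ be the law of a run. Let $\mathbb Q$ be the law obtained when step 1 draws from $\mathsf P^{\sigma_j}_{\theta^\star}$, with steps 2 and 3 unchanged.

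\emph{Convergence under $\mathbb Q$.} Apply \eqref{eq:frozen2} to $\theta_{j+1}$ and $w_j$. Bound the first term by Lemma \ref{lem:inner}, conditionally on the anchors, and the second by \eqref{eq:mse}. Since $T\sigma_j^2\le r_j$, we get
\begin{multline}\label{eq:round}
\E_{\mathbb Q}\Big[J(\theta_{j+1})-J_\star+\frac\mu4e(\theta_{j+1})\,\Big|\,\theta_j\Big]\\
\le\eta_j+\frac{2\mu\kappa}N\big(e(\theta_j)+2r_j\big).
\end{multline}
We have $e(\theta_0)\le r_0$. If $\E_{\mathbb Q}e(\theta_j)\le r_j$, the expectation of the right-hand side is at most
\[
\frac{\mu r_j}{32}+\frac{6\mu\kappa r_j}N\le\frac{\mu r_j}{16}=\frac{\mu r_{j+1}}4 .
\]
Both $J-J_\star$ and $e$ are nonnegative on $\Theta$. By induction, $\E_{\mathbb Q}e(\theta_j)\le r_j$ for all $j$, and
\[
\E_{\mathbb Q}[J(\theta_k)-J_\star]\le\mu r_k/4\le\varepsilon/4 .
\]

\emph{Distance from $\mathbb Q$ to $\mathbb P$.} The two laws differ only in step 1. We use the chain rule for relative entropy, then \eqref{eq:kl}, and then $1/(T\sigma_j^2)\le1/r_j+1/(T\bar\sigma^2)$ and $\sum_jr_j\le2T\Delta^2$:
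\begin{align}
\KL(\mathbb Q\|\mathbb P)&\le N\sum_{j<k}\Big(bT^2L^2+\frac1{2T\sigma_j^2}\Big)r_j\nonumber\\
&\le K:=\frac{Nk}2+C_0,\label{eq:K}
\end{align}
where $C_0=N\Delta^2(2bT^3L^2+\bar\sigma^{-2})$. Lemma \ref{lem:repeat} now gives the claimed accuracy.

\emph{Cost.} The choice of $k$ gives $4^k\le4(1+\mu T\Delta^2)/\varepsilon$. Hence $\exp(2K)\le C\varepsilon^{-N}$, and at most $C\varepsilon^{-N}\log(2/\delta)$ runs are made. The $\eta_j$ decrease geometrically, and $\eta_{k-1}\ge\min\{\varepsilon,\mu r_0\}/32$. By Lemma \ref{lem:inner}, a run therefore costs at most $C(1+D^2)\varepsilon^{-4}$. Estimating its performance costs at most $C\varepsilon^{-4}\log(2/\delta)$. Finally, $N+4\le192\kappa+5$.
\end{proof}

The dependence of the exponent on $\kappa$ is caused by near ties between distant policies. The next corollary removes it when there are none.

\begin{Corollary}\label{cor:growth}
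Let Assumptions \ref{as:density}--\ref{as:start} hold, and suppose that $J(\theta)-J_\star\ge\lambda e(\theta)$ on $\Theta$ for a known $\lambda>0$. Then an $\varepsilon$-optimal parameter can be found with probability at least $1-\delta$ at cost $C(1+D^2)\varepsilon^{-4}\log^2(2/\delta)$, where $C$ also depends on $\lambda$.
\end{Corollary}
\begin{proof}
Use $N=\lceil192\kappa\mu/\lambda\rceil$ and $\eta_j=\lambda r_j/32$, and let $k\ge1$ be least with $\lambda r_k\le\varepsilon$. Suppose that $e(\theta_j)\le r_j$, and consider round $j$ alone. By \eqref{eq:round}, its expected gap under $\mathbb Q$ is at most $\lambda r_{j+1}/4$. As in \eqref{eq:K}, its relative entropy is at most $N/2+C_0$. Apply Lemma \ref{lem:repeat} to this round, with accuracy $\lambda r_{j+1}$ and failure probability $2^{j-k}\delta$. The selected $\theta_{j+1}$ is $\lambda r_{j+1}$-optimal, so $e(\theta_{j+1})\le r_{j+1}$, and the induction continues. The cost of round $j$ is at most $C(1+D^2)r_j^{-4}\log^2(2^{k-j+1}/\delta)$. Summing over $j<k$ gives the claim.
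\end{proof}
By compactness, the growth condition holds for some $\lambda$ if $\theta^\star$ is the unique minimizer, is interior, and has a nonsingular Hessian. It also holds for a rich class, with $\lambda=\mu/(2bT)$. Indeed, $\pi_\star(s)$ then minimizes $Q^{\pi_\star}(s,\cdot)$ on $\mathcal A$, so \eqref{eq:pd} gives $J(\theta)-J_\star\ge\frac\mu2\int d_\theta|\pi_\theta-\pi_\star|^2\dn$, while $d_\theta\ge1\ge d_\star/(bT)$.

The next theorem needs neither strong convexity nor exploring starts.

\begin{theorem}[Convex case]\label{th:ptas}
Under Assumptions \ref{as:density} and \ref{as:convex} with $\mu=0$, an $\varepsilon$-optimal parameter can be found with probability at least $1-\delta$ at cost
\[
(1+D^2)\exp(C\varepsilon^{-4})\log^2(2/\delta).
\]
\end{theorem}
\begin{proof}
Fix $\theta_0\in\Theta$, and make $N$ independent rollouts from $p_1$ with inputs drawn from $\mathcal N(\pi_{\theta_0}(s),\sigma^2I)$. Let $(s_i,a_i)$ be their last state-input pairs. Output $\mathrm{PG}(w,\varepsilon/12)$, where
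\[
w=p_1+\frac{\gamma T}N\sum_{i=1}^Np(\cdot|s_i,a_i).
\]
Let $\mathbb Q$ be the law in which these $N$ rollouts use $\pi_\star$ in place of $\pi_{\theta_0}$. A rollout has $T$ inputs on average, so $\KL(\mathbb Q\|\mathbb P)\le NT\Delta^2/(2\sigma^2)$.

Let $\tilde P$ and $\tilde d$ be the transition operator and the discounted density of the Gaussian policy centered at $\pi_\star$. Then $\E_{\mathbb Q}w=p_1+\gamma\tilde P\tilde d=\tilde d$. Since $\|p(\cdot|s,a)\|^2\le b$, independence gives $\E_{\mathbb Q}\|w-\tilde d\|_1\le T\sqrt{b/N}$. Moreover,
\[
\tilde d-d_\star=\gamma\mathcal R_{\theta^\star}(\tilde P-P_{\theta^\star})\tilde d,
\]
and $\|p(\cdot|s,a)-p(\cdot|s,a')\|_1\le L|a-a'|$. Hence $\|\tilde d-d_\star\|_1\le T^2L\sigma\sqrt{n_a}$. Take
\[
N=\big\lceil b(12G\Delta T/\varepsilon)^2\big\rceil,\qquad\sigma=\frac{\varepsilon}{12G\Delta T^2L\sqrt{n_a}} .
\]
By \eqref{eq:frozen1}, the expected gap under $\mathbb Q$ is at most $\varepsilon/4$. The relative entropy is at most $C\varepsilon^{-4}$, and Lemma \ref{lem:repeat} concludes.
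\end{proof}

\begin{Remark}
These are complexity results. The constants $C$ can be exponential in the problem constants, and no claim of practical efficiency is made. The next section shows that a polynomial dependence on all the constants is not to be expected.
\end{Remark}

\section{Analytical Example}\label{sec:example}
In this section, one family of MDPs shows that local methods fail under our assumptions, and gives limits on any algorithm. Let $\gamma=1/2$, $m\ge2$ and
\[
\mathcal S=\{1,\dots,m\}\times\{-1,0,1\},\qquad\mathcal A=[-\tfrac12,\tfrac12],
\]
with $\nu$ uniform and $p_1\equiv1$. Fix a piecewise polynomial $C^2$ saturation $\chi:\mathbb R\to[-1,1]$ with $\chi(a)=a$ on $\mathcal A$, $|\chi'|\le1$ and $\chi''$ bounded. Let $0<h\le1/2$ and $0\le\mu\le h/9$.

From $(i,0)$, the system moves to $(i,\pm1)$ with probability $h(1\pm\chi(a))$, and is otherwise redrawn from $\nu$. From $(i,\pm1)$, it is always redrawn from $\nu$. The stage cost and the policies are
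\[
\ell((i,z),a)=\tfrac12\big(\mu\chi(a)^2-z\chi(a)\big),\qquad\pi(i,z)=x_i,
\]
where $x\in\mathcal A^m$ is an affine function of $\theta$. The class is restricted in that the policy does not see $z$.

On $\mathcal A$, the transition is affine in $a$, so $\nabla_a^2Q=\mu$. Also, $\nabla_aQ$ equals $\mu a-z/2$ for $z\ne0$, and $\mu a-\gamma hx_i$ for $z=0$. Hence Assumptions \ref{as:density} and \ref{as:convex} hold with
\begin{align}\label{eq:const}
b=1+6mh,\quad L^2=6mh^2,\quad G=\Delta=1,
\end{align}
and $M=O(1+L)$.

Let $q_t=\Pr(z_t=0)$. Then $q_0=1/3$ and $q_{t+1}=(1-2hq_t)/3$, so $q_t\in[2/9,1/3]$ does not depend on $x$. By induction, $i_t$ is uniform, both unconditionally and given $z_t=0$. Thus $\E[x_{i_t}^2]=|x|^2/m$, $\E[z_0x_{i_0}]=0$ and $\E[z_{t+1}x_{i_{t+1}}]=2hq_t|x|^2/m$. Summing over $t$ gives
\begin{align}\label{eq:Jex}
J=-\frac cm|x|^2,\qquad c=h\sum_{t\ge0}2^{-t-1}q_t-\mu\ge\frac h9 .
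\end{align}
For $\theta=x$ and $\mu>0$, we obtain $H=(2\mu/m)I\succ0$, whereas $\nabla^2J=-(2c/m)I\prec0$. On $\Theta=[-1/4,1/2]^m$, all $2^m$ vertices are strict local minima, and only one of them is global.

Uniform random initialization does not repair this, even for a fixed $\kappa$. Take $m=2$, $h=1/2$, $\mu=1/18$, let $\Theta$ be the probability simplex in $\mathbb R^{n_\theta}$, and let $x_1=x_2=(3\theta_1-1)/4$. Projected gradient descent cannot increase $\theta_1$ while $\theta_1<1/3$. From a uniform start, it therefore approaches the optimum $\theta_1=1$ with probability at most $(2/3)^{n_\theta-1}$. The bound \eqref{eq:cost} does not depend on $n_\theta$ here.

For the lower bounds, we use the randomized Exponential Time Hypothesis (ETH), which states that 3-SAT has no randomized algorithm that is subexponential in the number of variables. By the reduction in \cite{chen}, it implies that a $k$-clique in an $n$-vertex graph cannot be found in randomized time $f(k)n^{o(k)}$ for any computable $f$. We also use that approximating the maximum cut within any fixed ratio above $16/17$ is NP-hard \cite{hastad}.

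In the next theorem, the MDP is finite and is given explicitly, and $\Theta$ is a polytope. The size $\Sigma$ of a problem is its description length plus $D$. Algorithms must return an $\varepsilon$-optimal parameter with probability at least $2/3$.

\begin{theorem}[Lower bounds]\label{th:hard}
Let $\gamma=1/2$, $n_a=1$ and $p_1\equiv1$.
\begin{enumerate}
\item Under ETH, no algorithm solves all problems satisfying Assumptions \ref{as:density}--\ref{as:start} in time $C(\Sigma/\varepsilon)^{o(\kappa)}$, for any computable function $C$ of the problem constants.
\item With $\mu=0$ and all other constants fixed, no algorithm runs in time polynomial in $\Sigma/\varepsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item With $\mu=1/18$ and $G=\Delta=1$, but with $b,L,M$ unrestricted, no algorithm reaches $\varepsilon=1/3000$ in time polynomial in $\Sigma$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
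\end{enumerate}
\end{theorem}
\begin{proof}
1) We encode cliques by points on a circle, as is done for norm maximization in \cite{knauer}. Consider a graph on $\{1,\dots,n\}$ with $n\ge k\ge2$. Take $m=2k$, $h=1/m$ and $\mu=h/9$. By \eqref{eq:const}, all constants depend only on $k$, and $\kappa=27216\,m$. The unit vectors
\[
u_v=\frac{(n^2-v^2,\;2nv)}{n^2+v^2},\qquad v=1,\dots,n,
\]
are at mutual distance at least $1/n$.

Let $\Theta$ consist of the $k\times n$ matrices whose rows are probability vectors, and which satisfy $\theta_{jv}+\theta_{j'v'}\le1$ whenever $j\ne j'$ and $v,v'$ are equal or nonadjacent. It contains the matrix with uniform rows. Let $x\in\mathcal A^{2k}$ consist of the $k$ blocks $\frac12\sum_v\theta_{jv}u_v$. Using $n\theta$ as the parameter normalizes $\Phi$ and gives $D\le n\sqrt{2k}$, so $\Sigma$ is polynomial in $n$. For every row,
\begin{align*}
1-\Big|\sum_v\theta_{jv}u_v\Big|^2&=\frac12\sum_{v,v'}\theta_{jv}\theta_{jv'}|u_v-u_{v'}|^2\\
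&\ge\frac{1-\max_v\theta_{jv}}{2n^2}.
\end{align*}
A $k$-clique gives a feasible $\theta$ with $|x|^2=k/4$. If some row of $\theta$ has no entry above $1/2$, then $|x|^2\le k/4-1/(16n^2)$. By \eqref{eq:Jex}, such a $\theta$ is worse than a clique by at least $1/(144m^2n^2)$.

Take $\varepsilon=1/(200m^2n^2)$. If a $k$-clique exists, every row of an $\varepsilon$-optimal $\theta$ thus has an entry above $1/2$. By the constraints, these entries select a $k$-clique. The supposed algorithm would find it in time $f(k)n^{o(k)}$, contradicting ETH.

2) and 3) Consider a graph with $n$ vertices and $m\ge2$ edges. Let $\Theta=[-1,1]^n$, and let $x_i=(\theta_v-\theta_{v'})/4$ for the $i$th edge $\{v,v'\}$. At a vertex of $\Theta$, $4|x|^2$ is the size of the corresponding cut. By convexity, any $\theta$ can be rounded to a vertex, one coordinate at a time, without decreasing $|x|^2$. By \eqref{eq:Jex}, an $\varepsilon$-optimal $\theta$ therefore yields a cut within $36m\varepsilon/h$ of the maximum.

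For 2), take $h=1/m$ and $\mu=0$. The constants in \eqref{eq:const} are then bounded, and $\varepsilon=1/(40m^2)$ yields a maximum cut. For 3), take $h=1/2$ and $\mu=1/18$. The maximum cut has at least $m/2$ edges, so $\varepsilon=1/3000$ yields the ratio $0.952>16/17$.
\end{proof}

\section{Conclusion}
We showed that the best deterministic policy in a convex class can be approximated globally, without a model and without richness, closure or gradient dominance. Convexity in the input reduces the problem to finding one state distribution, and a bounded transition density allows a few exploratory inputs to guess it. With strong convexity and exploring starts, the cost is polynomial in $1/\varepsilon$, with an exponent of optimal order. Without strong convexity, a fully polynomial scheme is ruled out, and without the density bounds, so is any polynomial approximation scheme, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It remains open whether the return to visited states can be avoided, and whether the method extends to nonlinear parametrizations such as model predictive control.

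\begin{thebibliography}{99}
\bibitem{silver} D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller, ``Deterministic policy gradient algorithms,'' in \emph{ICML}, 2014.
\bibitem{kordabad} A. B. Kordabad, H. N. Esfahani, W. Cai, and S. Gros, ``Quasi-Newton iteration in deterministic policy gradient,'' arXiv:2203.13854, 2022.
\bibitem{furmston} T. Furmston, G. Lever, and D. Barber, ``Approximate Newton methods for policy search in Markov decision processes,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{brandner} D. Brandner, S. Gros, and S. Lucia, ``Computationally efficient Gauss-Newton reinforcement learning for model predictive control,'' arXiv:2508.02441, 2025.
\bibitem{compatible} A. B. Kordabad, D. Brandner, S. Gros, S. Lucia, and S. Soudjani, ``Quasi-Newton compatible actor-critic for deterministic policies,'' arXiv:2511.09509, 2025.
\bibitem{vlassis} N. Vlassis, M. L. Littman, and D. Barber, ``On the computational complexity of stochastic controller optimization in POMDPs,'' \emph{ACM Trans. Comput. Theory}, vol. 4, 2012.
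\bibitem{bhandari} J. Bhandari and D. Russo, ``Global optimality guarantees for policy gradient methods,'' \emph{Oper. Res.}, vol. 72, 2024.
\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{sherman} U. Sherman, T. Koren, and Y. Mansour, ``Convergence and sample complexity of first-order methods for agnostic reinforcement learning,'' arXiv:2507.04406, 2025.
\bibitem{deweese} A. DeWeese and G. Qu, ``Revisiting policy gradients for restricted policy classes: Escaping myopic local optima with $k$-step policy gradients,'' arXiv:2605.10909, 2026.
\bibitem{dann} C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan, ``Agnostic reinforcement learning with low-rank MDPs and rich observations,'' arXiv:2106.11519, 2021.
\bibitem{kls} A. Krishnamurthy, G. Li, and A. Sekhari, ``The role of environment access in agnostic reinforcement learning,'' arXiv:2504.05405, 2025.
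\bibitem{kakade} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{ICML}, 2002.
\bibitem{bagnell} J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider, ``Policy search by dynamic programming,'' in \emph{NIPS}, 2003.
\bibitem{evendar} E. Even-Dar, S. M. Kakade, and Y. Mansour, ``Online Markov decision processes,'' \emph{Math. Oper. Res.}, vol. 34, 2009.
\bibitem{arora} S. Arora, D. Karger, and M. Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. Syst. Sci.}, vol. 58, 1999.
\bibitem{rust} J. Rust, ``Using randomization to break the curse of dimensionality,'' \emph{Econometrica}, vol. 65, 1997.
\bibitem{vavasis} S. A. Vavasis, ``Approximation algorithms for indefinite quadratic programming,'' \emph{Math. Program.}, vol. 57, 1992.
\bibitem{chen} J. Chen, X. Huang, I. A. Kanj, and G. Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 72, 2006.
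\bibitem{hastad} J. H{\aa}stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{knauer} C. Knauer, S. K\"onig, and D. Werner, ``Fixed-parameter complexity and approximability of norm maximization,'' \emph{Discrete Comput. Geom.}, vol. 53, 2015.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Proof of Lemma \ref{lem:inner}}
\begin{proof}
We first estimate $g_\theta(s)$. Make a rollout from $s$ whose first input is $a$ and whose later inputs follow $\pi_\theta$. Let $\hat Q(s,a)$ be $T$ times its last stage cost. Then $\E\hat Q=Q^{\pi_\theta}$ and $|\hat Q|\le T$. Set
\[
\zeta=\frac\eta{2\sqrt{n_a}M\Delta T^3},\qquad B=\frac{4\sqrt{n_a}T^3}\zeta .
\]
Let $\hat g_\theta(s)$ be the vector of forward difference quotients of $\hat Q(s,\cdot)$ at $\pi_\theta(s)$, with step $\zeta$ in each input coordinate. Since the second derivatives of $Q^{\pi_\theta}$ are bounded by $MT$,
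\[
|\hat g_\theta(s)|\le\frac{2\sqrt{n_a}T}\zeta,\qquad|\E\hat g_\theta(s)-g_\theta(s)|\le\frac{\sqrt{n_a}MT\zeta}2 .
\]
Draw $s_l\sim\rho_l$ and let $v(\theta)=\sum_lc_l\Phi(s_l)\hat g_\theta(s_l)$. Then $|v(\theta)|\le B$. Since $|\Phi(s)^\top(\theta-\theta^\star)|\le\Delta$, we also have
\begin{align}\label{eq:bias}
\big|(\E v(\theta)-\Gamma_w(\theta))^\top(\theta-\theta^\star)\big|\le\sqrt{n_a}M\Delta T^3\zeta=\frac\eta2 .
\end{align}

We now use online gradient descent \cite{zinkevich}. Let $n=\lceil(2DB/\eta)^2\rceil$ and $\alpha=D/(B\sqrt n)$. Starting from any $\theta^1\in\Theta$, iterate
\[
\theta^{t+1}=\mathrm{Proj}_\Theta(\theta^t-\alpha v^t),
\]
where $v^t$ is a fresh sample of $v(\theta^t)$. The projection is nonexpansive, so
\[
|\theta^{t+1}-\theta^\star|^2\le|\theta^t-\theta^\star|^2-2\alpha(v^t)^\top(\theta^t-\theta^\star)+\alpha^2B^2 .
\]
Summing over $t$ gives, for every realization,
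\[
\frac1n\sum_{t=1}^n(v^t)^\top(\theta^t-\theta^\star)\le\frac{D^2}{2\alpha n}+\frac{\alpha B^2}2=\frac{DB}{\sqrt n}\le\frac\eta2 .
\]
Let $\theta^+$ be drawn uniformly from $\theta^1,\dots,\theta^n$. Taking expectations and using \eqref{eq:bias} proves the inequality. Each iteration costs $O(n_aT)$, and $n\le1+CD^2\eta^{-4}$.
\end{proof}

\section*{Proof of Lemma \ref{lem:anchor}}
\begin{proof}
We first bound $\mathcal R_\theta$ on $L^2(\nu)$. Since $\|p(\cdot|s,a)\|\le\sqrt b$, Minkowski's inequality gives $\|P_\theta f\|\le\sqrt b\|f\|_1$. Also $\|P_\theta f\|_1\le\|f\|_1\le\|f\|$ and $b\ge1$. Hence $\|P_\theta^tf\|\le\sqrt b\|f\|$ for all $t\ge0$, and
\begin{align}\label{eq:R}
\|\mathcal R_\theta f\|\le\sqrt b\,T\|f\| .
\end{align}
Subtracting $d_\theta=p_1+\gamma P_\theta d_\theta$ from $d_\star=p_1+\gamma P_{\theta^\star}d_\star$ gives
\[
(I-\gamma P_\theta)(d_\star-d_\theta)=\gamma(P_{\theta^\star}-P_\theta)d_\star .
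\]
Write the anchors as $s_i\sim d_\star/T$ and $a_i=\pi_\star(s_i)+\sigma\xi_i$, with independent standard Gaussian vectors $\xi_i$. Define the random element of $L^2(\nu)$
\[
U_i=p(\cdot|s_i,\pi_\star(s_i))-p(\cdot|s_i,\pi_\theta(s_i)).
\]
The previous identity and Assumption \ref{as:density} give
\begin{align}\label{eq:diff}
d_\star-d_\theta=\gamma T\,\mathcal R_\theta\E U_1,\qquad\E\|U_1\|^2\le\frac{L^2e(\theta)}T .
\end{align}

By Taylor's formula at $\pi_\star(s_i)$,
\[
p(\cdot|s_i,a_i)-p(\cdot|s_i,\pi_\theta(s_i))=U_i+Y_i+Z_i,
\]
where $Y_i=\sigma\xi_i^\top\nabla_ap(\cdot|s_i,\pi_\star(s_i))$ and $\|Z_i\|\le M\sigma^2|\xi_i|^2/2$. Together with \eqref{eq:w} and \eqref{eq:diff}, this yields
\begin{align}\label{eq:err}
w-d_\star=\gamma T\,\mathcal R_\theta\Big[\frac1N\sum_i(U_i-\E U_i+Y_i)+\frac1N\sum_iZ_i\Big].
\end{align}
Given $s_i$, the term $Y_i$ has mean zero and $\E\|Y_i\|^2\le L^2\sigma^2$. In particular, it is uncorrelated with $U_i$. The summands of the first average are independent and centered, so
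\[
\E\Big\|\frac1N\sum_i(U_i-\E U_i+Y_i)\Big\|^2\le\frac{L^2}N\Big(\frac{e(\theta)}T+\sigma^2\Big).
\]
For the second average, we use Jensen's inequality, $\E|\xi_i|^4=n_a(n_a+2)\le4n_a^2$ and $\sigma\le\bar\sigma$:
\[
\E\Big\|\frac1N\sum_iZ_i\Big\|^2\le n_a^2M^2\sigma^4\le\frac{L^2\sigma^2}N .
\]
Inserting these two bounds and \eqref{eq:R} in \eqref{eq:err} gives
\[
\E\|w-d_\star\|^2\le bT^4\,\frac{2L^2}N\Big(\frac{e(\theta)}T+2\sigma^2\Big),
\]
which is \eqref{eq:mse}.

Finally, the chain rule and the formula for Gaussian laws give
\[
\KL\big(\mathsf P^\sigma_{\theta^\star}\|\mathsf P^\sigma_\theta\big)=\KL\Big(\frac{d_\star}T\Big\|\frac{d_\theta}T\Big)+\frac{e(\theta)}{2T\sigma^2}.
\]
Relative entropy is bounded by the $\chi^2$ divergence. Using $d_\theta\ge1$, \eqref{eq:R} and \eqref{eq:diff}, the first term is therefore at most
\[
\frac1T\int\frac{(d_\star-d_\theta)^2}{d_\theta}\dn\le\frac{\|d_\star-d_\theta\|^2}T\le bT^2L^2e(\theta).
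\]
This proves \eqref{eq:kl}.
\end{proof}
\end{document}
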